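# LLM Query Scheduling with Prefix Reuse Has Approximation Threshold Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model server reuses cached prefixes, the order in which it processes queries determines both its total work and the time-to-first-token (TTFT) of each query. Dexter et al. (2025) formalized this scheduling problem and proved that meeting a TTFT constraint exactly is NP-hard. They also showed that their $k$-LPM rule beats two standard rules on a random model of traffic. We determine how well the maximum TTFT can be approximated on arbitrary query streams. For every $\epsilon>0$, a $(2-\epsilon)$-approximation is NP-hard, even when every prompt has two tokens. Conversely, we give a deterministic polynomial-time $(2+\epsilon)$-approximation for any prefix tree and any arrival times, with no increase in processing speed. The algorithm applies when processing time is linear in the number of uncached tokens, and for any attention cost when prompts have equal length. In the backlogged setting in which $k$-LPM was analyzed, the ratio improves to $1+\epsilon$.

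## 1 Introduction

A query to a large language model (LLM) often begins with text that the server has already seen, such as a system prompt or a user's history. RadixAttention (Zheng et al., 2024) avoids recomputing such prefixes. This creates a conflict for the scheduler. Grouping similar prompts saves work, but it delays the queries that are passed over. First-come-first-serve (FCFS) and longest-prefix-match (LPM) each attend to only one side of this conflict.

Dexter et al. (2025) introduced a model of the problem and proved two principal results. First, it is NP-hard to decide whether a stream admits a schedule with maximum TTFT at most $T$. Second, on a randomly shuffled queue of (user)(doc) prompts that have all arrived before processing starts, $k$-LPM has a smaller maximum TTFT than FCFS and LPM. The first result leaves room for an approximation scheme. The second makes no comparison with the best schedule.

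This paper closes the gap between hardness and algorithms: the best ratio achievable in polynomial time is $2$, up to an arbitrarily small constant. The main difficulty is that a server may stay fully loaded for a very long time. An algorithm that wastes even a tiny fraction of the work then builds an unbounded backlog, so it must match the optimal amount of prefix reuse almost exactly. We show that doubling the allowed delay makes this tractable, and that no smaller factor does.

### 1.1 Contributions

- In Section 3, we strengthen the NP-hardness theorem of Dexter et al. to hardness of approximation within $2-\epsilon$ (Theorem 1). The hard streams consist of (user)(doc) prompts with one token in each part.
- In Section 4, we give a matching $(2+\epsilon)$-approximation (Theorem 2). It makes no assumption on the depth of the prefix tree, the prompt lengths, or the load.
- When all queries arrive before the server starts, we obtain a $(1+\epsilon)$-approximation on every set of prompts (Corollary 3).

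Our algorithms are offline, and their running times are large polynomials. They identify what is computationally possible and are not meant for deployment.

### 1.2 Related work

Besides $k$-LPM, schedulers that trade reuse against waiting include Preble (Srivatsa et al., 2025) and Fairway (Alikhani et al., 2026). The latter bounds the work placed ahead of the oldest query within one scheduling step. Dexter et al. also give an algorithm that meets a TTFT constraint for all but a fraction of the queries, when the constraint and the prompt lengths are constants. None of these results bounds the ratio to the optimal maximum TTFT.

For (user)(doc) prompts, the problem is single-machine scheduling with family setup times to minimize the maximum flow time. Divakaran and Saks (2011) gave an $O(1)$-competitive algorithm and proved that exact optimization is NP-hard. Mäcker et al. (2017) studied the non-clairvoyant version. A chapter of Mäcker's thesis (2019), which we could not consult, treats the offline version. Theorem 1 applies to this classical problem with unit jobs and unit setups. Woeginger (1998) gave an approximation scheme for family setups with delivery times and no release dates, which is the one-level counterpart of Corollary 3. For the related problem of broadcast scheduling with unit pages, the maximum flow time admits an approximation scheme (Im and Sviridenko, 2014).

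The closest algorithmic work is that of Guo et al. (2021), who give an $O(1)$-competitive algorithm for uncapacitated delivery on trees under the maximum flow time objective. We know of no earlier tight ratio, or constant-factor hardness, for family setups or for prefix trees.

We borrow two ideas from Guo et al. One is to merge requests into a central bundle and bound the cost by submodularity. The other is to repeat a hard instance so that small losses accumulate. Our encoding of graph edges by chains of requests is similar in spirit to the hardness proof of Bienkowski et al. (2015) for joint replenishment with deadlines. The new ingredients are a reduction whose gadgets are tuned to the current backlog, and an exchange lemma that splits a schedule at a computable place with no extra work.

### 1.3 Notation

For strings $\mathbf x,\mathbf y$, let $\operatorname{lcp}(\mathbf x,\mathbf y)$ be their longest common prefix. We say that $\mathbf x$ *extends* each of its prefixes, including itself. For a set $S$ of strings, $\operatorname{pre}(S)$ is the set of all prefixes of its members, including the empty prefix. We view prefixes as nodes of a trie. In these expressions a query stands for its prompt.

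## 2 Computational model of RadixAttention

We use the model of Dexter et al. (2025), in which the cache holds the most recently processed prompt.

**Definition 1 (Streams and schedules).** A query stream consists of nonempty prompts $\mathbf x_j$ with rational arrival times $t_j\ge0$, for $j\in[n]$, and a server start time $t_0\ge0$. A schedule is an order $j_1,\dots,j_n$ of the queries. Let $R_0=t_0$ and let $\mathbf x_{j_0}$ be empty. The $k$-th query completes at time
$$R_k=\max\{R_{k-1},t_{j_k}\}+(1+c_{\rm attn}|\mathbf x_{j_k}|)\bigl(|\mathbf x_{j_k}|-|\operatorname{lcp}(\mathbf x_{j_k},\mathbf x_{j_{k-1}})|\bigr),$$
and its TTFT is $R_k-t_{j_k}$. Here $c_{\rm attn}\ge0$ is rational. We write $\mathrm{OPT}$ for the least possible maximum TTFT.

Prompts are given explicitly, and $N=2+\sum_j|\mathbf x_j|$. We use two simple facts.

First, inserting idle time never makes a query finish earlier. To bound the TTFTs of an order, it therefore suffices to exhibit any valid timetable for it.

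Second, if all prompts have equal length, then $1+c_{\rm attn}|\mathbf x_j|$ is a common factor, and rescaling time removes it. All proofs below therefore take $c_{\rm attn}=0$.

## 3 Complexity of approximating the maximum TTFT

We reduce from the following NP-complete problem (Garey and Johnson, 1979).

**Definition 2 (VERTEX COVER).** Given a graph with vertex set $[\nu]$ and edge set $E$, and an integer $\kappa\le\nu$, decide whether some set of at most $\kappa$ vertices meets every edge.

The idea is as follows. Each vertex is a long block of queries from one user, and interrupting the block costs one extra token. Each edge is an odd chain of queries from another user. The chain can be served in pairs, with one query left over, only if the block at one of its ends is interrupted. Without a small cover, the server thus loses one time unit.

A server that already runs late may find the blocks in a more convenient position. We therefore use many copies of the construction, and tune the $g$-th copy to a server whose backlog is about $g$. The backlog is then pushed up one unit at a time.

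**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $c_{\rm attn}\ge0$. Given a stream with $t_0=0$ and a number $T$, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}>(2-\epsilon)T$. This holds even if every prompt consists of one user token followed by a document token unique to that query.*

**Proof.** Call a maximal sequence of consecutively processed queries with the same user a *run*. Every query takes one time unit, and the first query of each run takes one more. Set
$$q=\lceil5/\epsilon\rceil,\quad L=(\nu+1)(2q+2),\quad D=L+\nu+6L|E|,\quad P=3qD,$$
$$G=P-2P/q,\qquad T=P+D,\qquad T'=2P-4P/q.$$
Then $T'\ge(2-5/q)T\ge(2-\epsilon)T$.

*Query construction.* Divide time into *periods* of length $P$, and let $\tau_g=gLP$. For $g\in[G]$, gadget $g$ occupies $[\tau_{g-1},\tau_g)$. Fix $g$, and put
$$p=g+P/q<P,\qquad \sigma_a=\tau_{g-1}+a(2q+2)P\quad(a\in[\nu]).$$
The period $[\sigma_a,\sigma_a+P)$ is the *special period* of vertex $a$.

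For each edge $e=\{a,b\}$ with $a<b$, create a *chain* of queries with a fresh common user. Their integer arrival times $\alpha_1<\dots<\alpha_{2h_e+1}$ satisfy three conditions:

- The first two are $\sigma_a+p-P$ and $\sigma_a+p$. The last two are $\sigma_b+p-P$ and $\sigma_b+p$.
- For $a<c<b$, the times $\sigma_c$ and $\sigma_c+P$ are consecutive members.
- Consecutive members differ by at least $P-P/q$ and at most $P$.

Such a chain exists. Each gap left to fill has integer length $A\ge2qP$. With $k=\lceil A/P\rceil$, we have $(k+1)(P-P/q)\le A\le kP$. The gap can therefore be filled with either $k$ or $k+1$ steps, which lets us make the number of queries odd. A chain has at most $2L$ queries. None of its *inner times* $\alpha_3,\dots,\alpha_{2h_e}$ lies in the interior of a special period.

The period boundaries and the inner times of all chains are the *breakpoints*. They divide the gadget into $B_g\le L+2L|E|$ intervals. Define
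$$D_g=B_g+\kappa+\sum_{e\in E}\bigl[(2h_e+1)+(h_e+1)\bigr]\le D.$$

For each integer $y\in[\tau_{g-1},\tau_g-D_g)$, create a *filler* query with *nominal time* $y$. It arrives at the start of the period containing $y$. The fillers whose nominal times lie in one of the $B_g$ intervals form a *block* and share a fresh user.

Every block is nonempty, because the last period has no breakpoint in its interior and $P>D_g$. Each special period is a single block of $P$ fillers. All queries of gadget $g$ arrive in $[\tau_{g-1},\tau_g-P]$. The whole stream has polynomial size.

*A small cover gives $\mathrm{OPT}\le T$.* Let $X$ be a cover with $|X|\le\kappa$. Start gadget $g$ at time $\tau_{g-1}$, and process its fillers in nominal order. Insert the chain queries as follows.

Consider $e=\{a,b\}$ with $a<b$. If $a\in X$, pair the first query with the second, the third with the fourth, and so on, leaving the last alone. Otherwise $b\in X$. Then leave the first query alone and pair the rest consecutively. Insert each pair just before the filler whose nominal time is the pair's later arrival time. Insert the lone query at the first period boundary after its arrival.

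Every insertion point is a breakpoint or equals $\sigma_a+p$ for some $a\in X$. So the fillers form at most $B_g+\kappa$ runs, and chain $e$ forms at most $h_e+1$ runs. Apart from one unit per filler, the work is at most $D_g$.

Run this order without idling. No query starts before its nominal time or insertion point, so none starts before it arrives. The gadget ends by $\tau_g$, and every TTFT is at most $P+D$.

*No small cover gives $\mathrm{OPT}>T'$.* Suppose that every cover has more than $\kappa$ vertices, and that some schedule has maximum TTFT at most $T'$. Let $V_g$ be the number of chain queries plus the number of runs of gadget $g$. Let $I_g$ be the idle time in $[\tau_{g-1},\tau_g)$. The work of gadget $g$ is $LP-D_g+V_g$. Define the integers
$$\beta_0=0,\qquad \beta_g=\beta_{g-1}+V_g+I_g-D_g.$$
Thus $\tau_g+\beta_g$ is the work of the first $g$ gadgets plus the idle time before $\tau_g$.

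We claim that $\beta_g\ge g$ for all $g\in[G]$. Otherwise, take the first $g$ with $\beta_g<g$. Then
$$V_g+I_g\le D_g\le D,\qquad g-1\le\beta_{g-1}\le g+D.\tag{1}$$
We make two observations about gadget $g$.

1. *A run of a chain consists of one query or of two consecutive queries.* Otherwise it contains queries with arrival times $\alpha$ and $\alpha'\ge\alpha+2P-2P/q$. The first finishes by $\alpha+T'\le\alpha'-6D$, and the second starts no earlier than $\alpha'$. During $[\alpha'-6D,\alpha']$, the server is idle or working on this chain. This contradicts (1).

2. *If the special block of $a$ is a single run, then chain queries arriving at $\sigma_a+p-P$ and $\sigma_a+p$ lie in different runs.* Let the block start at time $S$. It ends no earlier than $S+P$ and no later than $\sigma_a+T'$, so $\sigma_a\le S<\sigma_a+P$.

   Queries arriving by $\sigma_a-P$ finish before $\sigma_a+P$, so they precede the block. Queries arriving at $\sigma_a+P$ or later follow it. Before time $S$, the server has therefore processed all earlier gadgets, exactly $\sigma_a-\tau_{g-1}$ fillers of gadget $g$, and nothing from later gadgets. Hence $S=\sigma_a+\beta_{g-1}+\xi$ with $0\le\xi\le V_g+I_g$. By (1),
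   $$\sigma_a+g-1\le S\le\sigma_a+g+2D.$$
   A run containing both chain queries cannot precede the block, since $\sigma_a+p=\sigma_a+g+3D>S$. If it follows the block, the earlier query has TTFT at least
   $$S+P-(\sigma_a+p-P)\ge2P-P/q-1>T'.$$

Let $X$ be the set of vertices whose special blocks are not single runs, and let $u$ be the number of edges that miss $X$. Adding one endpoint of each such edge to $X$ gives a cover, so $|X|+u\ge\kappa+1$.

The fillers form at least $B_g+|X|$ runs. By the first observation, each chain forms at least $h_e+1$ runs. If $e$ misses $X$, then the two observations show that its first and last queries are alone in their runs. The other $2h_e-1$ queries need $h_e$ more runs, for a total of at least $h_e+2$. Consequently
$$V_g\ge D_g-\kappa+|X|+u>D_g,$$
contradicting (1). This proves the claim.

At time $\tau_G$, at least $\beta_G\ge G$ units of work remain, and every query has arrived by $\tau_G-P$. Some TTFT is therefore at least $P+G>T'$, a contradiction. ∎

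The hardness persists over a binary alphabet if prompts may be longer. Give each token a distinct code of $b=\lceil\log_2 2n\rceil$ bits, pad it with zeros to length $M=nb$, and multiply all arrival times by $M$. For any order, an original completion time $R$ becomes a number in $(MR-M,MR]$. Since $T'$ and the original TTFTs are integers, the gap is preserved.

## 4 The $(2+\epsilon)$-approximation algorithm

Over a time span of bounded length, a good schedule can be found by dynamic programming on the trie. Over a long span, one must also decide which queries are finished by each point in time, and there are exponentially many choices. We show that a polynomial-size family of choices, called *cuts*, is enough. The algorithm then searches for a path through these cuts.

### 4.1 Rounds and cuts

Fix an integer $m\ge6$ and a target $T>0$. Put $\delta=T/m$ and $T'=(2+6/m)T$. We seek a schedule with maximum TTFT at most $T'$, assuming $\mathrm{OPT}\le T$.

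First normalize the stream. Shift time so that the first arrival is at $0$, and replace $t_0$ by $\max\{t_0,0\}$. Reject $T$ if $t_0>T$. Shorten every gap between consecutive arrivals that exceeds $4T$ to $4T$. In either stream, a schedule with maximum TTFT at most $3T$ empties the queue during each such gap. It therefore has the same TTFTs in both streams.

*Cell* $\theta$ is the interval $[\theta\delta,(\theta+1)\delta)$. Query $j$ arrives in cell $r_j=\lfloor t_j/\delta\rfloor$. Cell $\theta$ has three *rounds*: the *body rounds* $3\theta$ and $3\theta+1$, and the *tail round* $3\theta+2$. We write $\theta(s)=\lfloor s/3\rfloor$ for the cell of round $s$.

Starting from cell $0$, group the cells at three scales:

- A *window* is $10m$ consecutive cells.
- A *stretch* is $400m^2$ consecutive windows, or $\ell=4000m^3$ cells.
- A *zone* is $4\ell$ consecutive stretches, or $\Lambda=4\ell^2$ cells.

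We use the zones up to and including the first one that begins after cell $(4n+1)m$.

**Definition 3 (Assignments and early queries).** Fix a prefix-closed set $H$ of strings, a set $\Sigma$ of body rounds, and a set $J$ of queries. An *assignment* is a map $A$ from a subset of $J$ to $\Sigma$. It is *strict* if $r_j\le\theta(A(j))\le r_j+m$ for all $j$ in its domain. It is *relaxed* if this holds with $2m$ in place of $m$. Its cost is
$$\operatorname{cost}(A)=\sum_{s\in\Sigma}\bigl|\operatorname{pre}(A^{-1}(s))\setminus H\bigr|.$$
For a window $W$ with first cell $a$, let $I=\{j\in J:a\le r_j\le a+8m\}$. Let $O$ be a minimum-cost strict assignment of $I$, chosen by a fixed rule that depends only on $I$, $\Sigma$ and $H$. A query $j\in J$ is *early for $W$* if $r_j<a$, or if $j\in I$ and $\theta(O(j))\le a+4m$.

**Definition 4 (Sketches and cuts).** A *sketch* of a zone consists of the following data.

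1. An initial string $\mathbf y$, which is a prompt or is empty; at most one query $z_s$ for each round $s$ of the zone, called its *closer*; and at most $\Lambda$ *marker* queries. The closers are distinct. Closers and markers are called *pinned*. Let $H$ be the set of prefixes of $\mathbf y$ and of the pinned queries. Let $\mathbf y_s$ be the prompt of the last closer before round $s$ in the zone, or $\mathbf y$ if there is none.
2. For each round $s$, a prefix-closed set $K_s$ with $\operatorname{pre}(\mathbf y_s)\subseteq K_s\subseteq H$.
3. A window $W_\tau$ of the zone for each type $\tau$, where types are defined next.

For an unpinned query $j$ of the stream, let $h(j)$ be its longest prefix in $H$. Let $\Sigma(j)$ consist of the body rounds $s$ of the zone that have a closer and for which
$$h(j)\in K_s\quad\text{and}\quad h(j)\text{ extends }\operatorname{lcp}(\mathbf y_s,z_s).$$
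Order all queries lexicographically, breaking ties by index. The *type* of $j$ is the pair consisting of $\Sigma(j)$ and the number of markers preceding $j$.

The *cut* $\Gamma$ of the sketch contains the pinned queries and, for each type $\tau$, the queries of that type that are early for $W_\tau$. Here Definition 3 is applied to the queries of type $\tau$ and their common set $\Sigma(j)$. A sketch is discarded if a required strict assignment does not exist.

**Definition 5 (Certificates).** A *label* of a zone is a sketch together with, for each round $s$, budgets $\lambda_s,\mu_s\in\{0,\dots,N\}$ and times $b_s,e_s$. Each time has the form $(\theta+1)\delta+w$, where $\theta$ is a cell in use and $w\in\{0,\dots,N\}$. Round $s$ *accepts* query $j$ if it has a closer and
$$\mathbf x_j\text{ extends }\operatorname{lcp}(\mathbf y_s,z_s),\qquad \max\{t_0,t_j\}\le b_s,\qquad e_s\le t_j+T'.$$
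A *certificate* gives a label, with cut $\Gamma_i$, to each zone $i=1,2,\dots$ so that the following hold. Put $\Gamma_0=\emptyset$, and regard zone $0$ as having no rounds.

- **(C1)** The first initial string is empty. Each later one is the prompt of the previous zone's last closer, or that zone's initial string if it has no closer. For all rounds, $e_s\le b_{s+1}$ and
$$e_s-b_s\ge|K_s\setminus\operatorname{pre}(\mathbf y_s)|+\lambda_s+\mu_s.$$
- **(C2)** The cuts are nested, the last cut contains every query, and the closers of zone $i$ lie in $\Gamma_i\setminus\Gamma_{i-1}$.
- **(C3)** For each $i$, the queries of $\Gamma_i\setminus\Gamma_{i-1}$ can be placed in accepting rounds of zones $i-1$ and $i$, with each closer in its own round, subject to these budgets. If $X_s$ is the set placed in round $s$, then $|\operatorname{pre}(X_s)\setminus K_s|$ is at most $\mu_s$ for $s$ in zone $i-1$, and at most $\lambda_s$ for $s$ in zone $i$.

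Each condition involves at most two consecutive zones, which suggests the algorithm.

> **Algorithm 1** (input: a stream, $T$ and $m$)
>
> 1. Normalize the stream and list all labels of every zone.
> 2. Join labels of consecutive zones when they satisfy (C1)–(C3), testing (C3) by dynamic programming on the trie.
> 3. Find a path from a valid label of the first zone to a label of the last zone whose cut contains every query. Reject $T$ if there is none.
> 4. Process the rounds in order. Within each round, use a depth-first order that ends with its closer.

### 4.2 TTFT guarantee

The analysis modifies an optimal schedule until it respects a cut in every zone. Consider the queries of one type. A trie node that the schedule visits twice in quick succession offers a saving, because the two visits can be merged.

Below all such nodes, visits are far apart, so each visit serves everything that arrived in the preceding $T$ time units. Between two visits of this kind, we can substitute the computable assignment $O$ of Definition 3. The savings pay for the substitution, and only the enlarged batches have their delay doubled. Different types are modified in different stretches, which keeps the additional queueing delay at $O(\delta)$. Appendix A gives the proofs.

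**Theorem 2.** *Suppose that $c_{\rm attn}=0$ or that all prompts have equal length. For every $\epsilon\in(0,1)$, a deterministic algorithm finds a schedule with maximum TTFT at most $(2+\epsilon)\,\mathrm{OPT}$ on every query stream, using $N^{\operatorname{poly}(1/\epsilon)}$ arithmetic operations on numbers of polynomial size.*

**Corollary 3.** *Under the same assumption, suppose also that $t_0\ge t_j$ for all $j$. Then a schedule with maximum TTFT at most $(1+\epsilon)\,\mathrm{OPT}$ can be found with $N^{O(1/\epsilon)}$ operations.*

The corollary covers the setting of the $k$-LPM theorem of Dexter et al., without requiring random order, regular arrivals or a tree of height two. Together with Theorem 1, it shows that the factor of two comes from arrivals that continue while the server works.

## 5 Future work

Theorems 1 and 2 match when $c_{\rm attn}=0$, and for every $c_{\rm attn}$ when prompts have equal length. If $c_{\rm attn}>0$ and lengths differ, the lower bound remains valid, but our upper bound does not apply. A short prompt can then compute a shared prefix more cheaply than a long one, and the cost of a batch is no longer submodular. We do not know the threshold in that case.

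Other open questions are whether ratio exactly $2$ is attainable, whether the exponent of the running time can be made independent of $\epsilon$, and what the best online ratio is.

## Appendix A. Proofs for Section 4

### A.1 Processing and filling rounds

**Lemma 4.** *Suppose $\mathbf y$ is cached. Every order of a set $S$ of queries takes at least $|\operatorname{pre}(S)\setminus\operatorname{pre}(\mathbf y)|$ units of work. If $z\in S$ and every prompt in $S$ extends $\operatorname{lcp}(\mathbf y,z)$, then an order ending with $z$ attains this bound and can be found in polynomial time.*

**Proof.** Every prefix that is not initially cached must be computed, which gives the lower bound.

For the second statement, form the trie of $S$ and $\mathbf y$, and attach a private zero-cost leaf for each query and for $\mathbf y$. All leaves lie below the lowest common ancestor of the leaves of $\mathbf y$ and $z$. We can therefore order the children of each node so that the leaf of $\mathbf y$ is first and that of $z$ is last. Process the queries in leaf order. The leaves below any node are consecutive, so each node is computed at most once, and prefixes of $\mathbf y$ are never computed. ∎

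**Lemma 5.** *Suppose we are given $k$ rounds, a set $K_s$ of strings for each round, and a list of allowed rounds for each of a set of queries. With $N^{O(k)}$ operations, we can list all vectors $(|\operatorname{pre}(X_s)\setminus K_s|)_s$ attained by allowed placements $(X_s)_s$, with one placement for each vector.*

**Proof.** Attach a private zero-cost leaf for each query, and work up the trie. A state of a subtree records the set of rounds used by its queries and, for each round $s$, the number of its nodes in $\operatorname{pre}(X_s)\setminus K_s$. There are at most $2^k(N+1)^k$ states.

The states of a leaf come from its list. Combine children one at a time, taking unions of the sets and sums of the counts. At a trie node $v$, add one to the count of each used round $s$ with $v\notin K_s$. Store a placement with each attained state. ∎

This lemma tests (C3). With $K_s=H$ for all $s$, it also computes the assignment $O$ of Definition 3.

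**Lemma 6.** *A schedule with maximum TTFT at most $T$ can be divided into consecutive, possibly empty, sets $S_s$, one for each round, with these properties.*

1. *Every $j\in S_s$ starts in cell $\theta(s)$, so $r_j\le\theta(s)\le r_j+m$.*
2. *A tail round has at most one query. The queries of a body round also finish within their cell.*
3. *If $\mathbf y_s$ is cached before a nonempty round and $z_s$ is its last query, then every prompt in $S_s$ extends $\operatorname{lcp}(\mathbf y_s,z_s)$.*

**Proof.** Among the queries that start in a given cell, put the last in the tail round. The others finish within the cell.

If there are others, let $z$ be the last of them, and let $\mathbf y$ be the prompt cached before them. Let $h$ be the longest common prefix of $\mathbf y$ and all of their prompts. If $\operatorname{lcp}(\mathbf y,z)=h$, use one body round. Otherwise, one of these queries, $x\ne z$, has $\operatorname{lcp}(\mathbf y,x)=h$. Since $\mathbf y$ and $z$ agree beyond $h$, we also have $\operatorname{lcp}(x,z)=h$. End the first body round with $x$, and the second with $z$. ∎

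### A.2 The exchange lemma

**Lemma 7.** *In the setting of Definition 3, let $B$ be a strict assignment of $J$, and fix a stretch. There are a window $W$ of the stretch, with first cell $a$, and a relaxed assignment $B'$ of $J$ such that:*

1. $\operatorname{cost}(B')\le\operatorname{cost}(B)$;
2. *if $B'(j)\ne B(j)$, then both rounds lie in the stretch;*
3. *$\theta(B'(j))\le a+4m$ if and only if $j$ is early for $W$.*

**Proof.** The nodes outside $H$ form a forest. An assignment *visits* such a node in round $s$ if the node is a prefix of a query assigned to $s$. The cost is the total number of visits.

A node is *crowded* in a window if $B$ visits it in two distinct rounds of that window whose cells differ by at most $m$. Choose $W$ to be a window of the stretch with the fewest crowded nodes, and let $U$ be its set of crowded nodes. Every ancestor in the forest of a node of $U$ is also in $U$.

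*Saving in the other windows.* Consider another window. Any two of its cells at distance at most $m$ lie in one of its $9m$ ranges of $m+1$ consecutive cells. In one such range, therefore, at least $|U|/(9m)$ nodes are visited twice or more.

Move all queries assigned to that range to the last round of $\Sigma$ in the range. This saves at least $|U|/(9m)$. It moves no query to an earlier cell and delays none by more than $m$ cells. Doing so in every window other than $W$ saves at least
$$(400m^2-1)|U|/(9m)\ge40m|U|.$$

It remains to obtain property 3 by changes within $W$ that cost at most $40m|U|$. The two sets of changes affect different queries and different rounds. The changes outside $W$ move no query across cell $a+4m$.

*Classes and cores.* Let $f(S)=|\operatorname{pre}(S)\setminus(H\cup U)|$. This is a coverage function, so it is monotone and submodular. Let $\operatorname{cost}^\circ$ count only visits to nodes outside $H\cup U$.

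Partition $J$ into *classes* according to a query's shortest prefix outside $H\cup U$. A query with no such prefix forms its own class. Different classes share no node outside $H\cup U$, so $\operatorname{cost}^\circ$ is additive over classes. Moreover, any two distinct rounds of $W$ that $B$ uses for the same class are more than $m$ cells apart.

Fix a class $C$, and define the *core* $C_t=\{j\in C:t-m\le r_j\le t\}$. For each $b\in\{a+m,a+6m\}$, there is $t\in[b,b+2m]$ with the following property:

> Either $C_t$ is empty, or $B$ assigns all of $C_t$ to one round of cell $t$.

Indeed, suppose $B$ uses a round of some cell $t\in[b,b+2m]$ for $C$. Every member of $C_t$ is assigned to a cell in $[t-m,t+m]\subseteq W$, and hence to that same round. If there is no such $t$, then $C_{b+m}$ is empty.

Choose such cells $t\in[a+m,a+3m]$ and $t'\in[a+6m,a+8m]$, and put
$$M_C=\{j\in C:t<r_j<t'-m\},\qquad M=\bigcup_C M_C.$$
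Both cores and $M_C$ are contained in the set $I$ of Definition 3. The assignment $B$ places $M_C$ in cells strictly between $t$ and $t'$, and places the rest of $C$ outside those cells. Therefore
$$\operatorname{cost}^\circ(B)=\operatorname{cost}^\circ(B|_{J\setminus M})+\operatorname{cost}^\circ(B|_M).\tag{2}$$

*Comparison with $O$.* Using $B$ on $M$ and $O$ on $I\setminus M$ gives a strict assignment of $I$. It uses only rounds of $W$, of which at most $20m$ belong to $\Sigma$. By optimality of $O$,
$$\operatorname{cost}^\circ(O)\le\operatorname{cost}(O)\le\operatorname{cost}^\circ(O|_{I\setminus M})+\operatorname{cost}^\circ(B|_M)+20m|U|.\tag{3}$$

*The new assignment.* Start from $B|_{J\setminus M}$, and treat each class $C$ as follows. If $C_t\ne\emptyset$, move it to the last round $s^-$ of $\Sigma$ whose cell is at most $t+m$. This does not increase $\operatorname{cost}^\circ$, because $C_t$ was the entire set of queries of $C$ in its round. If $C_{t'}\ne\emptyset$, leave it in its round, which we call $s^+$.

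For each round $s$, write
$$Y_s=M_C\cap O^{-1}(s),\qquad Z_s=(C\setminus M_C)\cap O^{-1}(s).$$
Suppose $Y_s\ne\emptyset$. Arrival cells within $O^{-1}(s)$ differ by at most $m$, so $Z_s\subseteq C_t\cup C_{t'}$. The two cores are at least $2m$ cells apart, so $Z_s$ meets at most one of them. Assign $Y_s$ to

- $s^-$, if $\emptyset\ne Z_s\subseteq C_t$;
- $s^+$, if $\emptyset\ne Z_s\subseteq C_{t'}$;
- $s$, if $Z_s=\emptyset$.

In each case, $Y_s$ joins a round that already contains $Z_s$. By submodularity, $\operatorname{cost}^\circ$ increases by at most $f(Y_s\cup Z_s)-f(Z_s)$.

Call the result $\widetilde B$. Summing over rounds and classes, and then using (3) and (2), gives
$$\operatorname{cost}^\circ(\widetilde B)\le\operatorname{cost}^\circ(B|_{J\setminus M})+\operatorname{cost}^\circ(O)-\operatorname{cost}^\circ(O|_{I\setminus M})\le\operatorname{cost}^\circ(B)+20m|U|.$$
All changes take place within $W$, so nodes of $U$ gain at most $20m|U|$ visits in total. Hence $\operatorname{cost}(\widetilde B)\le\operatorname{cost}(B)+40m|U|$.

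*Delays and property 3.* We check each kind of query in a class.

- Suppose $j$ is in $C_t$ or joins it. Then $r_j\ge t-m$ and $\theta(O(j))\le t+m$. By the choice of $s^-$, we have $r_j\le\theta(O(j))\le\theta(s^-)\le t+m\le r_j+2m$. Since $t+m\le a+4m$, the query is early and is assigned to a cell at most $a+4m$.
- Suppose $j$ is in $C_{t'}$ or joins it. Then $t'-2m\le r_j\le t'$, so assigning it to cell $t'$ is allowed in a relaxed assignment. Also $\theta(O(j))\ge t'-m>a+4m$. The query is not early, and it is assigned after cell $a+4m$.
- Every other query of $M_C$ follows $O$, so both requirements hold.
- The remaining queries follow $B$. Those with $r_j<t-m$ are early and are assigned before cell $t$. Those with $r_j>t'$ are not early and are assigned after cell $t'$.

Thus $\widetilde B$ is relaxed and has property 3. Applying the savings in the other windows gives $B'$. ∎

### A.3 Existence of a certificate

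**Lemma 8.** *If $\mathrm{OPT}\le T$, then a certificate exists.*

**Proof.** Divide an optimal schedule into rounds $S_s$ by Lemma 6. The last zone receives no queries. Let $\mathbf y_s$ be the prompt cached before round $s$, let $z_s$ be its last query if it has one, and put
$$w_s=|\operatorname{pre}(S_s)\setminus\operatorname{pre}(\mathbf y_s)|.$$
We first treat each zone separately, and then construct the timetable.

*The sketch.* Use the closers $z_s$, and take the prompt cached before the zone as the initial string. The queries in the zone's body rounds have total processing time at most $\Lambda\delta$.

Scan these queries in lexicographic order, adding up their processing times in the optimal schedule. Whenever the sum exceeds $\delta$, make the current query a marker and reset the sum. This creates at most $\Lambda$ markers. The unmarked queries between consecutive markers, or before the first or after the last, take total time at most $\delta$.

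This determines $H$. Set
$$K_s=H\cap\operatorname{pre}(S_s\cup\{\mathbf y_s\}).$$
For each type $\tau$, let the *group* $J_\tau$ consist of the unpinned queries of that type that the schedule serves in this zone. We record four facts.

(a) *If an unpinned query $j$ lies in $S_s$, then $s\in\Sigma(j)$.* The round is a body round, since a tail round contains only its closer. Clearly $h(j)\in K_s$. By Lemma 6, $\mathbf x_j$ extends $\operatorname{lcp}(\mathbf y_s,z_s)$. That string belongs to $H$, so $h(j)$ extends it too. The schedule thus induces a strict assignment $B_\tau$ of each group to the rounds of its type.

(b) *If $s\in\Sigma(j)$, then $\operatorname{pre}(j)\setminus K_s=\operatorname{pre}(j)\setminus H$.* This follows from $h(j)\in K_s\subseteq H$. Also, a pinned query in $S_s$ has all its prefixes in $K_s$.

(c) *Different groups share no node outside $H$.* Two queries sharing a prefix $v\notin H$ have the same longest prefix in $H$, and hence the same set $\Sigma(\cdot)$. A marker between them in lexicographic order would extend $v$, which is impossible. So they have the same type.

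(d) *We have $\operatorname{cost}(B_\tau)\le\delta$ and $\sum_\tau\operatorname{cost}(B_\tau)\le\Lambda\delta$.* A node counted in round $s$ is not a prefix of $\mathbf y_s$. It is therefore computed during that round, by a query that is unpinned and, by (c), belongs to $J_\tau$. So $\operatorname{cost}(B_\tau)$ is at most the processing time of the group. The group has no marker between any two of its members, and both bounds follow.

By (a)–(c),
$$w_s=|K_s\setminus\operatorname{pre}(\mathbf y_s)|+\sum_\tau|\operatorname{pre}(S_s\cap J_\tau)\setminus H|.\tag{4}$$

*Distributing groups among stretches.* We give each group one of the $4\ell$ stretches of the zone. The *charge* of a stretch is the total cost, within its rounds, of the groups given to it. A stretch is *open* while its charge is at most $\delta$. Take the groups one at a time, and give each the open stretch in which its cost is least.

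As long as at least $2\ell$ stretches are open, group $\tau$ adds at most $\operatorname{cost}(B_\tau)/(2\ell)$ to the charges. By (d), the total charge is then at most $\Lambda\delta/(2\ell)=2\ell\delta$, so fewer than $2\ell$ stretches are closed. By induction, at least $2\ell$ stretches always remain open. By (d) again, every final charge is at most $2\delta$.

*The cut.* Apply Lemma 7 to each group, including empty groups, with its chosen stretch. This gives the windows $W_\tau$ and completes the sketch. Leave pinned queries in their rounds, and let $S'_s$ be the new contents of round $s$. Every query stays in its zone, empty rounds stay empty, and every prompt in $S'_s$ extends $\operatorname{lcp}(\mathbf y_s,z_s)$.

Let $a$ be the first cell of $W_\tau$. Every query of type $\tau$ with $a\le r_j\le a+8m$ is served inside $W_\tau$, and so belongs to $J_\tau$. Definition 4 and Lemma 7 therefore use the same set $I$ and the same assignment $O$.

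Queries served in earlier zones have $r_j<a$, and those served in later zones have $r_j\ge a+9m$. The cut $\Gamma$ thus contains all queries of earlier zones, all pinned queries, and no query of a later zone. This proves (C2).

By property 3 of Lemma 7, each set $S'_s\cap J_\tau$ lies entirely inside $\Gamma$ or entirely outside it. Define
$$\lambda_s=|\operatorname{pre}(S'_s\cap\Gamma)\setminus K_s|,\qquad \mu_s=|\operatorname{pre}(S'_s\setminus\Gamma)\setminus K_s|,$$
$$w'_s=|K_s\setminus\operatorname{pre}(\mathbf y_s)|+\lambda_s+\mu_s.$$
Facts (b) and (c) now show that (4) holds with $w'_s$ and $S'_s$ in place of $w_s$ and $S_s$. In other words, counting the two sides of the cut separately counts no node twice.

*The timetable.* By Lemma 7, the sum of $w'_s$ over a whole stretch is at most the sum of $w_s$. Within a stretch, only the groups given to it change, and their new cost there is at most $2\delta$. An interval of rounds meets at most two stretches partially. Hence, for all $u\le s$,
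$$\sum_{v=u}^s w'_v\le\sum_{v=u}^s w_v+4\delta.\tag{5}$$
Also $\sum_s w'_s\le\sum_s w_s\le N$. With $e_{-1}=0$, set
$$b_s=\max\{e_{s-1},(\theta(s)+1)\delta\},\qquad e_s=b_s+w'_s.$$
These times have the form required in Definition 5, and (C1) holds. Unrolling the recurrence gives
$$e_s=\max_{u\le s}\Bigl[(\theta(u)+1)\delta+\sum_{v=u}^s w'_v\Bigr].$$

Let $s$ be nonempty, and let $e_s^*$ be the time at which the optimal schedule finishes $S_s$. Empty rounds have $w'_v=0$, so the maximum is attained at a nonempty round $u$. The optimal schedule starts $S_u$ no earlier than $\theta(u)\delta$, and by Lemma 4 it spends at least $w_v$ on round $v$. By (5),
$$e_s\le e_s^*+5\delta.$$

It remains to check that round $s$ accepts each $j\in S'_s$. We have $b_s\ge(\theta(s)+1)\delta>t_j$. Also $b_s>t_0$, because the optimal schedule starts a query in cell $\theta(s)$.

If $s$ is a tail round, then $j$ has not moved, and $e_s\le t_j+T+5\delta$. If $s$ is a body round, then $e_s^*\le(\theta(s)+1)\delta$ and $\theta(s)\le r_j+2m$, so
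$$e_s\le(r_j+2m+6)\delta\le t_j+2T+6\delta=T'+t_j.$$

Finally, every query of $\Gamma_i\setminus\Gamma_{i-1}$ is served in zone $i-1$ or zone $i$. The sets $S'_s$ therefore provide the placements required by (C3). ∎

### A.4 Proof of Theorem 2

**Proof.** *Correctness.* Given a certificate, let $S_s$ be the union of the at most two sets that (C3) places in round $s$. By (C2), every query is placed exactly once, and each closer is in its own round. A round without a closer is empty. Moreover,
$$|\operatorname{pre}(S_s)\setminus\operatorname{pre}(\mathbf y_s)|\le|K_s\setminus\operatorname{pre}(\mathbf y_s)|+\lambda_s+\mu_s\le e_s-b_s.$$
By Lemma 4, round $s$ can be processed within $[b_s,e_s]$, ending with its closer. By (C1), these intervals do not overlap, and the cached prompt before round $s$ is indeed $\mathbf y_s$. The acceptance conditions make the timetable valid and bound every TTFT by $T'$. By Lemma 8, Algorithm 1 finds a certificate whenever $\mathrm{OPT}\le T$.

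*Running time.* The initial string and pinned queries of a sketch can be chosen in $N^{O(\Lambda)}$ ways. The set $H$ is a union of at most $4\Lambda+1$ root paths, and each $K_s$ is determined by a depth on each path. This gives $N^{O(\Lambda^2)}$ choices for all the sets $K_s$.

As $h(j)$ moves down one of these paths, each body round enters $\Sigma(j)$ at most once and leaves at most once. So there are $O(\Lambda^2)$ possible sets $\Sigma(j)$, and $O(\Lambda^3)$ types. Their windows can be chosen in $\Lambda^{O(\Lambda^3)}$ ways. Budgets and times contribute a factor $(N\Lambda)^{O(\Lambda)}$.

Since $\Lambda=O(m^6)$, each of the $O(n)$ zones has $N^{\operatorname{poly}(m)}$ labels. Lemma 5 computes each cut, and tests each pair of labels, with $N^{\operatorname{poly}(m)}$ operations.

*Choosing $T$.* Every completion time equals $t_i+w$ for some $0\le i\le n$ and some integer $0\le w\le N$. Thus $\mathrm{OPT}$ is one of polynomially many positive numbers $t_i+w-t_j$. Run Algorithm 1 on each of them with $m=\lceil6/\epsilon\rceil$, and return the best schedule found. ∎

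### A.5 Proof of Corollary 3

**Proof.** Take $m=\lceil2/\epsilon\rceil$, and try each candidate value of $T$ as above. Consider $T=\mathrm{OPT}$, with time shifted so that the first arrival is at $0$. Then $t_j\le t_0\le T$ for all $j$, so the optimal schedule uses only cells $0,\dots,2m$.

Take its rounds from Lemma 6 and leave them unchanged. Use the timetable from the proof of Lemma 8 with $w'_s=w_s$. Inequality (5) now holds without the term $4\delta$. Hence $e_s\le e_s^*+\delta$ for every nonempty round, and $e_s\le t_j+T+2\delta$ for every $j\in S_s$.

Enumerate the closers and the times $b_s,e_s$ of all $O(m)$ rounds, keeping only choices with $e_s\le b_{s+1}$. For each choice, apply Lemma 5 with $K_s=\operatorname{pre}(\mathbf y_s)$. Allow a query in the rounds that accept it with $T'=(1+2/m)T$, and allow a closer only in its own round. Look for a placement in which round $s$ has cost at most $e_s-b_s$.

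The previous paragraph shows that some choice succeeds. Lemma 4 turns any successful placement into a schedule with maximum TTFT at most $(1+\epsilon)T$. The total number of operations is $N^{O(m)}$. ∎
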